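# The number of base functions needed for efficient estimation of multivariate diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale estimating functions for a diffusion are built from the conditional expectations of finitely many base functions. For a $d$-dimensional diffusion sampled at high frequency, $D=d(d+3)/2$ base functions are known to suffice for efficiency. We determine how many are needed when the base may be adapted to the model. For a generic analytic model with $p<d(d+1)/2$ parameters in the diffusion matrix, the least number of piecewise smooth base functions is exactly $\lceil pD/(p+1)\rceil$. One more function allows a globally smooth base. For a scalar parameter this halves the known number, and the upper bound then requires only that the derivative of the diffusion matrix be non-singular somewhere. The main step is an existence theorem of Janet–Cartan type, in the optimal dimension, for immersions with prescribed second fundamental forms. Smoothness is essential: among continuously differentiable bases, or measurable ones, the least number is $d+p$.

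## 1 Introduction

The transition density of a diffusion is rarely available, but conditional expectations of individual functions can be computed, explicitly or numerically. Martingale estimating functions use only such expectations; see Bibby and Sørensen (1995) and Kessler and Sørensen (1999). Each function used requires a solution of the backward equation, so it is natural to ask how few functions will do.

We consider a $d$-dimensional ergodic diffusion
$$dX_t=b(X_t;\alpha)\,dt+\sigma(X_t;\beta)\,dW_t, \tag{1.1}$$
observed at the times $i\Delta$. Here $\theta=(\alpha,\beta)$, $\beta\in\mathbb R^p$, and $\alpha$ has any finite dimension. The estimating functions are
$$G_n(\theta)=\sum_{i=1}^n A(X_{(i-1)\Delta},\Delta;\theta)\,\big[f(X_{i\Delta};\theta)-\pi^\Delta_\theta f(X_{(i-1)\Delta};\theta)\big], \tag{1.2}$$
where $\pi_\theta^\Delta$ is the transition operator, $A$ is a matrix of weights, and the *base* $f$ takes values in $\mathbb R^N$.

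Put $v=\sigma\sigma^T$ and $Q^k=v^{-1}(\partial_{\beta_k}v)v^{-1}$. Let $a^k(x)\in\mathbb R^N$ be the limit as $\Delta\to0$ of the normalized row of $A$ that belongs to $\beta_k$. The conditions of Sørensen (2024) for rate optimality and efficiency, which are also the conditions for small $\Delta$-optimality of Jacobsen (2001, 2002), are
$$a^k\cdot\partial_i f=0,\qquad a^k\cdot\partial_i\partial_j f=Q^k_{ij},\qquad 1\le i,j\le d,\quad 1\le k\le p. \tag{1.3}$$
The conditions on the rows that belong to $\alpha$ can be met whenever the Jacobian $\partial f$ has rank $d$.

Write
$$s=d(d+1)/2,\qquad D=s+d=d(d+3)/2.$$
Jacobsen (2002) solved (1.3) for any base whose $D$ first and second derivatives are linearly independent, and pointed out that the critical number $D$ does not depend on the number of parameters. Sørensen (2024) showed that for such a base the optimal weights of Godambe and Heyde (1987) are efficient, and observed that $N\ge2$ is necessary when $d=1$. In both papers $f$ is given, and (1.3) is a linear equation for the weights.

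We regard $f$ as unknown too, so that (1.3) becomes a non-linear system of partial differential equations. Our main result is that for generic analytic $Q^1,\dots,Q^p$ the system has smooth local solutions precisely when $N$ is at least
$$N(d,p)=\begin{cases}\left\lceil \dfrac{p}{p+1}\,D\right\rceil, & p<s,\\[2mm] D,& p\ge s.\end{cases} \tag{1.4}$$
Thus the number of parameters does matter when the base is adapted to the model. For $d=3$ and $p=1,\dots,6$ the numbers are $5,6,7,8,8,9$. For $d=10$ and $p=1$ one needs $33$ functions rather than $65$. We also show that the number falls to $d+p$ if the base is only required to be continuously differentiable.

Our methods come from differential geometry. Jacobsen's bases are the free maps used by Nash (1956), and (1.3) says that the $Q^k$ are second fundamental forms of $f$. We adapt Nash's device for removing derivatives from a linearized equation, use a rank condition along a hypersurface as in Janet (1926) and Cartan (1927), and apply Newton's method as in Moser (1961). The lower bound is a count of Taylor coefficients, like the one for isometric immersions in Gromov and Rokhlin (1970). The ratio $p/(p+1)$ occurs in the first order analogue of our problem, the reduction of a general Pfaffian system to the fewest differentials; see Cartan (1901), who extends work of Biermann. A system akin to the case $p=1$ was solved for surfaces by Moore and Morvan (2001). We know of no earlier determination of the least $N$ in (1.3) for general $d$.

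Section 2 defines efficient bases and relates them to (1.3). Smooth bases are treated in Section 3 and rough bases in Section 4. All proofs are in Section 5, and Section 6 records what remains open.

## 2 Model, conditions and notation

The parameter value $\theta$ is fixed and is suppressed in the notation. The state space $E\subseteq\mathbb R^d$ is open and connected, and $v$ is positive definite on $E$. We write $P_x$ and $E_x$ for probability and expectation given $X_0=x$, and put $Z_\Delta=(X_\Delta-x)/\sqrt\Delta$. Smooth means $C^\infty$, and analytic means real analytic.

If $q$ is the transition density, the normalized score of one transition is
$$S_\Delta=\big(\Delta^{-1/2}\partial_\alpha\log q,\ \partial_\beta\log q\big)(\Delta,X_\Delta,x).$$
Its Gaussian approximation is $H_x(Z_\Delta)$, where $H_x(z)$ has the coordinates
$$\partial_{\alpha_j}b(x)^Tv(x)^{-1}z\qquad\text{and}\qquad \tfrac12\big(z^TQ^k(x)z-\operatorname{tr}(v(x)Q^k(x))\big).$$

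**Condition 2.1.**

1. $X$ has a continuous, strictly positive invariant density $\mu$ with all moments finite. The functions $v$, $Q^k$ and $v^{-1}\partial_\alpha b$ are continuous and of polynomial growth.
2. As $\Delta\to0$, the density of $Z_\Delta$ under $P_x$ converges to that of $N_d(0,v(x))$, locally uniformly in $(x,z)$. For each $n$, $\sup_{\Delta\le1}E_x|Z_\Delta|^n$ is of polynomial growth in $x$.
3. Integrals of functions of polynomial growth against $q$ may be differentiated with respect to $\theta$ under the integral sign, and
$$\int E_x|S_\Delta-H_x(Z_\Delta)|^2\,\mu(x)\,dx\to0\qquad\text{as }\Delta\to0.$$

Parts 2 and 3 express the usual short time behaviour of a regular elliptic diffusion; see Gobet (2001, 2002) for the expansion of the score. We take them as assumptions. They are not used in solving (1.3).

A *base* is a measurable function $f:E\to\mathbb R^N$ of polynomial growth. The Godambe–Heyde optimal weights in (1.2) solve
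$$A^*\operatorname{Cov}_x f(X_\Delta)=\partial_\theta\pi^\Delta_\theta f^T-\pi_\theta^\Delta\partial_\theta f^T .$$
The right hand side is the covariance of the score with $f(X_\Delta)$, so only the base at the given $\theta$ matters. After normalization, a term of the optimal estimating function is $\Pi S_\Delta$. Here $\Pi$ is the orthogonal projection in $L^2(P_x)$ onto the span of $1$ and the coordinates of $f(X_\Delta)$. The Godambe information is therefore
$$\mathcal I_\Delta(f)=\int E_x\big[(\Pi S_\Delta)(\Pi S_\Delta)^T\big]\mu(x)\,dx .$$
We compare it with the high frequency Fisher information of Gobet (2002),
$$\mathcal I=\int E\big[H_x(Z)H_x(Z)^T\big]\mu(x)\,dx,\qquad Z\sim N_d(0,v(x)).$$

**Definition 2.2.** The base $f$ is *efficient* if $\mathcal I_\Delta(f)\to\mathcal I$ as $\Delta\to0$.

The definition requires neither smoothness of $f$ nor convergence of the weights. The following lemma connects it with (1.3).

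**Lemma 2.3.** *Assume Condition 2.1, and let $f$ be a base.*

*(a) Suppose that at almost every $x$ the base has a second order Taylor expansion, $\partial f(x)$ has rank $d$, and (1.3) has a solution $a^1(x),\dots,a^p(x)$. Then $f$ is efficient.*

*(b) Suppose that $f$ is efficient, and that $f$ and the $Q^k$ are smooth on a non-empty open set. Then (1.3) has a smooth solution $a^1,\dots,a^p$ on some ball in that set.*

### 2.1 Examples

The monomials of degrees one and two form an efficient base with $N=D$ for every model.

Special models need far fewer functions. If $v(x;\beta)$ is a scalar multiple of the identity, so is each $Q^k(x)$. Then $f(y)=(y,|y|^2)$ is efficient, with $N=d+1$.

Now let $d=2$ and $p=1$, and let $Q=Q^1$ be analytic and non-singular. In isothermal coordinates $u_1,u_2$ the form $Q$ is a multiple of $du_1^2\pm du_2^2$. Hence
$$f=(u_1,\ u_2,\ u_1^2\pm u_2^2)$$
solves (1.3) locally, with three functions instead of five. Such coordinates do not in general exist when $d\ge3$.

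## 3 Smooth bases

We first state the result about the differential equations. A *differential polynomial* $R[Q]$ is a real polynomial in the entries of $Q=(Q^1,\dots,Q^p)$ and finitely many of their partial derivatives.

**Theorem 3.1.** *For all $d,p\ge1$ there are non-zero differential polynomials $R_+$ and $R_-$ with the following properties.*

*(i) If $Q$ is analytic near $x_0$ and $R_+[Q](x_0)\ne0$, then (1.3) has an analytic solution $(f,a^1,\dots,a^p)$ near $x_0$ with $N=N(d,p)$ and with $\partial f$ of rank $d$. Only derivatives of order at most two occur in $R_+$.*

*(ii) If $Q$ is smooth near $x_0$ and $R_-[Q](x_0)\ne0$, then (1.3) has no smooth solution near $x_0$ with $N<N(d,p)$.*

*(iii) If $p=1$, one can take $R_+[Q]=\det Q$.*

We call the model *analytic* if $Q$ is analytic on $E$. An analytic model is *generic* if $R_+[Q]R_-[Q]$ is not identically zero. For this it suffices that a Taylor polynomial of $Q$ at one point avoids a fixed proper algebraic set. Every Taylor polynomial occurs, for instance at $\beta=0$ in a model $v=I+\sum_k\beta_kV^k(x)$ with trigonometric polynomials $V^k$.

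**Theorem 3.2.** *Assume Condition 2.1, and let the model be analytic and generic.*

*(i) There is an efficient base of $N(d,p)$ functions that is analytic outside a closed null set. There is also an efficient base of $N(d,p)+1$ functions that is smooth on all of $E$.*

*(ii) An efficient base that is smooth on some non-empty open set has at least $N(d,p)$ functions.*

For a scalar diffusion parameter the existence statement holds under an explicit condition.

**Theorem 3.3.** *Assume Condition 2.1, and let the model be analytic with $d\ge2$ and $p=1$. If $\partial_\beta v(x)$ is non-singular for at least one $x$, then the conclusions of Theorem 3.2 (i) hold, with*
$$N(d,1)=\lceil d(d+3)/4\rceil .$$

The system (1.3) has $pD$ equations and $(p+1)N$ unknown functions, which suggests (1.4). This count does not give existence, because the system has integrability conditions analogous to the equations of Gauss and Codazzi. These are non-linear and must be solved over the reals. When $p+1$ divides $D$, there is no unknown to spare.

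## 4 Rough bases

For fixed $p$, the number $N(d,p)$ grows quadratically with $d$. This growth is caused by smoothness.

**Theorem 4.1.** *Assume Condition 2.1.*

*(i) There is an efficient base of $d+p$ continuously differentiable functions.*

*(ii) Suppose that at some point the matrices $Q^1,\dots,Q^p$ are linearly independent and have no common non-zero null vector. Then every efficient base has at least $d+p$ functions. This remains true if the base may depend on $\Delta$.*

Part (i) follows from Lemma 2.3 and a Lusin type theorem of Hajłasz and Mirra (2013). Part (ii) needs a separate argument, since (1.3) has no meaning for a measurable base. It extends the necessity of $N\ge2$ for scalar diffusions to all dimensions and to bases without any regularity. Its hypothesis holds generically when $p\le s$.

**Example 4.2.** Consider a generic analytic model with $d=10$ and $p=1$. The quadratic base has $65$ functions. The smallest efficient piecewise smooth base has $33$, and the smallest efficient continuously differentiable base has $11$.

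## 5 Proofs and lemmas

We begin with Theorem 3.1 and take $x_0=0$. Subscripts on $f$, $a$, $\varphi$ and $u$ denote partial derivatives, written with indices or with multi-indices $\lambda,\nu,\gamma$. For $\nu=e_i+e_j$ we write $Q_\nu=Q_{ij}$. The superscript $k$ is often omitted, and an equation is then required for every $k$.

The *residual* of $\Phi=(f,a^1,\dots,a^p)$ has the components
$$r_i=-a\cdot f_i,\qquad r_{ij}=Q_{ij}-a\cdot f_{ij}.$$
If $(\varphi,\psi^1,\dots,\psi^p)$ solves the linearized system
$$\psi\cdot f_\nu+a\cdot\varphi_\nu=r_\nu,\qquad 1\le|\nu|\le2, \tag{5.1}$$
then $(f+\varphi,a+\psi)$ has the residual $-\psi\cdot\varphi_\nu$.

At each $x$, define two linear maps from $\mathbb R^{(p+1)N}$ to $\mathbb R^{pD}$ by
$$\Lambda_1(\varphi,\psi)=\big(a\cdot\varphi;\ \ a_i\cdot\varphi\ (i<d);\ \ \psi\cdot f_i+a_i\cdot\varphi\ (i\le d);\ \ \psi\cdot f_{ij}+a_{ij}\cdot\varphi\ (i\le j<d)\big),$$
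$$\Lambda_2(\varphi,\psi)=\big(a\cdot\varphi;\ \ \psi\cdot f_i\ (i\le d);\ \ \psi\cdot f_{ij}\ (i\le j<d);\ \ \psi\cdot f_{id}-a_i\cdot\varphi\ (i<d)\big).$$
An analytic $\Phi$ is an *approximate solution of type 1* if $r=O(|x|^3)$ and $\Lambda_1$ is surjective at $0$. It is an approximate solution *of type 2* if $r=O(|x|^2)$ and $\Lambda_2$ is surjective at $0$.

**Lemma 5.1.** *If $Q$ is analytic near $0$ and there is an approximate solution of either type, then (1.3) has an analytic solution near $0$ with the same $N$.*

*Proof.* We first reduce (5.1) to a Cauchy problem. For type 1, introduce functions $u,w_1,\dots,w_d$ for each $k$, and consider
$$\begin{aligned}&a\cdot\varphi=u,\qquad 2a_i\cdot\varphi=u_i-w_i,\qquad \psi\cdot f_i+a_i\cdot\varphi=r_i-w_i,\\ &\psi\cdot f_{ij}+a_{ij}\cdot\varphi=r_{ij}-\tfrac12(\partial_iw_j+\partial_jw_i),\qquad 1\le i\le j\le d.\end{aligned} \tag{5.2}$$
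The first two equations give $w_i=a\cdot\varphi_i-a_i\cdot\varphi$. Hence $\tfrac12(\partial_iw_j+\partial_jw_i)=a\cdot\varphi_{ij}-a_{ij}\cdot\varphi$, and (5.2) implies (5.1).

Put $U=(u,w)$. The equations whose left sides are components of $\Lambda_1$ have right sides that involve only $r$, $U$ and $\partial_iU$ with $i<d$. We solve them for $(\varphi,\psi)$ using the right inverse $\Lambda_1^T(\Lambda_1\Lambda_1^T)^{-1}$. The remaining equations are the second with $i=d$ and the fourth with $j=d$. They prescribe $\partial_dU$.

For type 2, consider instead
$$\begin{aligned}&a\cdot\varphi_d=u_d-a_d\cdot\varphi,\qquad \psi\cdot f_i=r_i-u_i+a_i\cdot\varphi,\\ &\psi\cdot f_{ij}-a_i\cdot\varphi_j-a_j\cdot\varphi_i=r_{ij}-\partial_iu_j+a_{ij}\cdot\varphi,\qquad 1\le i\le j\le d.\end{aligned} \tag{5.3}$$
If $\varphi$ and $u$ vanish on $x_d=0$, the first equation gives $u=a\cdot\varphi$, and the others become (5.1).

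Put $U=(\varphi,u,u_1,\dots,u_d)$. All the equations except the one with $i=j=d$ express $\Lambda_2(\varphi_d,\psi)$ in terms of $r$, $U$ and $\partial_iU$ with $i<d$. We solve them for $(\varphi_d,\psi)$ as before. The equation with $i=j=d$ then prescribes $\partial_du_d$. We add the equations $\partial_du=u_d$ and $\partial_du_i=\partial_iu_d$ for $i<d$. With zero initial values, these ensure that $u_i=\partial_iu$.

In both cases it suffices to solve a system
$$\partial_dU=\sum_{i<d}B_i\,\partial_iU+B_0U+B'r,\qquad U|_{x_d=0}=0, \tag{5.4}$$
and $(\varphi,\psi)$ is then a linear combination of $r$, $U$ and the $\partial_iU$. All coefficients are rational functions of the derivatives of $\Phi$ of order at most two, regular where the relevant $\Lambda$ is surjective.

Next we estimate the solution. For a power series $h$ and $0<\varepsilon,\rho\le1$, put
$$[h]_n=\max_{|\gamma|=n}\varepsilon^{\gamma_d}|\partial^\gamma h(0)|,\qquad \|h\|_\rho=\sum_{n\ge0}[h]_n\rho^n/n! .$$
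The series of finite norm form a Banach space and converge near $0$. Let $J$ denote integration in $x_d$ from $0$. We have
$$[gh]_n\le\sum_j\binom nj[g]_j[h]_{n-j},\qquad [Jh]_n\le\varepsilon[h]_{n-1}.$$
Moreover, $[\partial_ih]_n\le[h]_{n+1}$ for $i<d$, with an extra factor $\varepsilon^{-1}$ for $i=d$. Consequently, for $0<\delta<\rho$,
$$\|gh\|_\rho\le\|g\|_\rho\|h\|_\rho,\qquad \|\partial_ih\|_{\rho-\delta}\le(\varepsilon\delta)^{-1}\|h\|_\rho,$$
$$\|Jh\|_\rho\le\varepsilon\|h\|_\rho,\qquad \|J(g\,\partial_ih)\|_\rho\le\varepsilon\|g\|_\rho\|h\|_\rho\quad(i<d).$$

Let $\Phi^0$ be the approximate solution. Expand the rational functions above around the derivatives of $\Phi^0$ at $0$. This gives $\eta>0$ such that the norms of all coefficients are bounded, independently of $\varepsilon$ and $\rho$, whenever
$$\|\partial^\gamma\Phi-\partial^\gamma\Phi^0(0)\|_\rho\le\eta,\qquad|\gamma|\le2. \tag{5.5}$$
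Fix $\varepsilon$ so small that $U\mapsto J(\sum_{i<d} B_i\partial_iU+B_0U)$ then has norm at most $1/2$. The Neumann series solves (5.4), with $\|U\|_\rho\le C\|r\|_\rho$. The correction and the new residual $r'$ satisfy
$$\|\partial^\gamma(\varphi,\psi)\|_{\rho-\delta}\le C\delta^{-3}\|r\|_\rho\quad(|\gamma|\le2),\qquad \|r'\|_{\rho-\delta}\le C\delta^{-6}\|r\|_\rho^2, \tag{5.6}$$
where $C$ does not depend on $\rho$, $\delta$ or $\Phi$.

If $r=O(|x|^n)$, the Neumann series shows that $U=O(|x|^{n+1})$. For type 1, the correction is $O(|x|^n)$ and $r'=O(|x|^{2n-2})$, where $n\ge3$. For type 2, we get $\varphi=O(|x|^{n+1})$, $\psi=O(|x|^n)$ and $r'=O(|x|^{2n-1})$, where $n\ge2$. In both cases the order of vanishing increases, and the relevant $\Lambda$ is unchanged at $0$. After finitely many corrections we may therefore assume that $\Phi^0$ has residual $O(|x|^7)$. We choose $\eta$, $\varepsilon$ and $C$ for this $\Phi^0$.

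Now iterate the correction with $\rho_j=\rho(1+2^{-j})/2$ and $\delta_j=\rho_j-\rho_{j+1}$. Let $r^{(j)}$ be the $j$th residual, and put $t_j=64C\delta_j^{-6}\|r^{(j)}\|_{\rho_j}$. As long as (5.5) holds, (5.6) gives $t_{j+1}\le t_j^2$, and the $j$th correction and its first two derivatives have norms at most $t_j$.

Since $t_0=O(\rho)$, we can choose $\rho$ so that $t_0\le\min(1/2,\eta/4)$ and $\Phi^0$ satisfies (5.5) with $\eta/2$. By induction, (5.5) holds at every step. The iterates and their first two derivatives converge in $\|\cdot\|_{\rho/2}$, and the limit has residual zero. $\square$

The next lemma turns one real solution of a triangular system into real solutions for generic data.

**Lemma 5.2.** *Consider the equations*
$$M_j(\zeta,z_1,\dots,z_{j-1})\,z_j=h_j(\zeta,z_1,\dots,z_{j-1}),\qquad j=1,\dots,n,$$
*for real vectors $z_j$, where $M_j$ and $h_j$ have real polynomial entries. Let $F(\zeta,z)$ be a real polynomial. Suppose that at one solution $(\zeta^\circ,z^\circ)$ every $M_j$ has full row rank and $F\ne0$. Then there is a polynomial $R$ with $R(\zeta^\circ)\ne0$ such that a real solution with $F\ne0$ exists whenever $R(\zeta)\ne0$.*

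*Proof.* Define recursively
$$z_j(\zeta)=z_j^\circ+M_j^T(M_jM_j^T)^{-1}(h_j-M_jz_j^\circ),$$
with $z_j=z_j^\circ$ if the $j$th block has no equations. These functions are rational and regular at $\zeta^\circ$, and $z(\zeta^\circ)=z^\circ$. Let $R$ be the product of their denominators and of the numerators of $F$ and the $\det(M_jM_j^T)$, evaluated along $z(\zeta)$. $\square$

**Lemma 5.3.** *If $r=O(|x|^3)$, then the following hold at $0$, where $|\lambda|=|\nu|=2$:*
$$a\cdot f_i=0,\qquad a_j\cdot f_i=-Q_{ij},\qquad a\cdot f_{ij}=Q_{ij}, \tag{5.7}$$
$$a_l\cdot f_{ij}-\partial_lQ_{ij}\ \text{ is symmetric in }i,j,l, \tag{5.8}$$
$$a_{ij}\cdot f_l+a_l\cdot f_{ij}=\partial_lQ_{ij}-\partial_iQ_{jl}-\partial_jQ_{il}, \tag{5.9}$$
$$a_\lambda\cdot f_\nu+a_\nu\cdot f_\lambda-\partial^\lambda Q_\nu-\partial^\nu Q_\lambda\ \text{ depends only on }\lambda+\nu. \tag{5.10}$$
*Conversely, suppose that for one $Q^\circ$ there are vectors $f_i,f_{ij},a^k,a^k_i,a^k_{ij}$ satisfying (5.7)–(5.10), with $f_1,\dots,f_d$ independent and $\Lambda_1$ surjective. Then there is a differential polynomial $R$ of order at most two, with $R[Q^\circ](0)\ne0$, such that an approximate solution of type 1 exists whenever $R[Q](0)\ne0$.*

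*Proof.* Differentiate (1.3) at most twice at $0$. The resulting equations are equivalent to (5.7), (5.9) and
$$a\cdot f_{ijl}=\partial_lQ_{ij}-a_l\cdot f_{ij}, \tag{5.11}$$
$$a\cdot f_\gamma+\sum_i\lambda_i\,a_i\cdot f_{\gamma-e_i}=g_\gamma(\lambda):=\partial^\lambda Q_{\gamma-\lambda}-a_\lambda\cdot f_{\gamma-\lambda}. \tag{5.12}$$
Here $|\gamma|=4$, and $\lambda$ ranges over $\Gamma_\gamma=\{\lambda\le\gamma:|\lambda|=2\}$. Equation (5.11) implies (5.8). Adding (5.12) for $\lambda$ and for $\gamma-\lambda$ gives (5.10).

Suppose next that (5.7)–(5.10) hold and that $\Lambda_1$ is surjective. We choose the third and fourth derivatives of $f$ to satisfy (5.11) and (5.12).

By (5.10), $g_\gamma(\lambda)+g_\gamma(\gamma-\lambda)$ is constant on $\Gamma_\gamma$. The functions with this property include the affine functions. According as the non-zero entries of $\gamma$ are $(4)$, $(3,1)$, $(2,2)$, $(2,1,1)$ or $(1,1,1,1)$, both spaces have dimension $1,2,2,3$ or $4$. So $g_\gamma$ is affine, and since $|\lambda|=2$ we can write
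$$g_\gamma(\lambda)=g_{\gamma0}+\sum_{i<d}g_{\gamma i}\lambda_i .$$

The vectors $a^k$ and $a^k_i$ with $i<d$ are independent, because $\Lambda_1$ is surjective. Hence we can choose the $f_{\gamma'}$ with $|\gamma'|=3$, in order of increasing $\gamma'_d$, so that (5.11) holds and
$$a_i\cdot f_{\gamma'}=g_{\gamma i}+a_d\cdot f_{\gamma-e_d},\qquad \gamma=\gamma'+e_i,\quad i<d.$$
The term $a_d\cdot f_{\gamma-e_d}$ is read as zero if $\gamma_d=0$. Then choose $f_\gamma$ with $a\cdot f_\gamma=g_{\gamma0}-2a_d\cdot f_{\gamma-e_d}$. This gives (5.12). The polynomial $\Phi$ with these derivatives is an approximate solution of type 1.

It remains to put (5.7)–(5.10) in the form of Lemma 5.2. Let $\zeta$ consist of the derivatives of $Q$ at $0$ of order at most two, and let $F=\det\Lambda_1\Lambda_1^T$. The first block of unknowns is $(f_i)$, with no equations. The second is $(a^k,a^k_j)$, with the first two equations of (5.7). Its matrix has full rank when the $f_i$ are independent.

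The remaining blocks are $(f_\nu,a^1_\nu,\dots,a^p_\nu)$ with $|\nu|=2$. Order the $\nu=e_i+e_j$, $i\le j$, first by $j$ and then by $i$. This is a lexicographic order $\prec$, so it is compatible with addition. To the block $\nu$ we assign the following equations.

- The equation $a\cdot f_\nu=Q_\nu$, and the equations (5.9) for $a_\nu\cdot f_l+a_l\cdot f_\nu$.
- For $i<l$, where $l$ is the largest index in $\nu$, the instance of (5.8) that expresses $a_i\cdot f_\nu$ through $a_l\cdot f_{\nu+e_i-e_l}$. Note that $\nu+e_i-e_l\prec\nu$. These instances imply all of (5.8).
- Certain instances of (5.10). Among the splittings $\gamma=\lambda_0+\nu_0$ with $\lambda_0\preceq\nu_0$, take the one with the least $\nu_0$. Any other splitting $\gamma=\lambda+\nu$ with $\lambda\preceq\nu$ has $\lambda\prec\lambda_0\preceq\nu_0\prec\nu$. We assign its comparison with $(\lambda_0,\nu_0)$ to the block $\nu$. Here $\lambda_d=0$, since otherwise all four parts would contain the index $d$, whereas at most one splitting has $d$ in both parts.

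The equations of the block $\nu$ prescribe distinct components of $\Lambda_1(f_\nu,a_\nu)$. Their coefficients and right sides involve only $\zeta$ and earlier blocks. They have full row rank when $\Lambda_1$ is surjective, so Lemma 5.2 applies. $\square$

*Proof of Theorem 3.1.* A smooth solution of (1.3) satisfies $a_j\cdot f_i=-Q_{ij}$. Hence $\partial f$ has rank $d$ wherever $\det Q^1\ne0$. We include $\det Q^1$ as a factor in both $R_+$ and $R_-$.

If $p\ge s$, the quadratic base proves (i), and also (iii) for $d=1$. For (ii), include in $R_-$ a determinant which ensures that $Q^1,\dots,Q^s$ span the symmetric matrices. The map $a\mapsto(a\cdot f_\nu)_{1\le|\nu|\le2}$ is then onto $\mathbb R^D$, so $N\ge D$. From now on $p<s$, and in particular $d\ge2$.

*Proof of (ii).* By adding zero coordinates, we may take $N=N(d,p)-1$. Then $N+p(N-d)<ps$. Choose a non-zero $d\times d$ minor of $\partial f(0)$. The equations $a^k\cdot f_i=0$ express $d$ coordinates of $a^k$ rationally in $\partial f$ and the other $N-d$ coordinates. The $ps\binom{n+d}{d}$ derivatives of $Q$ at $0$ of order at most $n$ are therefore rational functions of
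$$N\binom{n+2+d}{d}+p(N-d)\binom{n+d}{d}$$
variables. For large $n$ there are fewer variables than functions, so the functions satisfy a non-trivial polynomial relation. Let $R_-$ contain one such relation for each choice of minor.

*Proof of (i) and (iii).* Put $m=\lfloor D/(p+1)\rfloor\ge1$ and $N=N(d,p)=D-m$. Then
$$pm\le N,\qquad N-d=s-m. \tag{5.13}$$
For a quadratic form $P(\xi)=\sum_\nu P^\nu\xi^\nu$ and a symmetric matrix $W$, put $\langle P,W\rangle=\sum_\nu P^\nu W_\nu$. Call $P$ *tangential* if it does not involve $\xi_d$. We distinguish three cases.

*Case 1: $p=1$.* Let $Q=Q^\circ$ be constant and diagonal with entries $\pm1$, and put $n=N-d-1\ge0$. The tangential forms with $\langle P,Q\rangle=0$ make up a space of dimension $s-d-1\le2n+1$. Choose points $\ell,y_1,\dots,y_n,z_1,\dots,z_n$ in $\mathbb R^d$, with $\ell_d=1$, such that no non-zero form in this space vanishes at all of them. In $\mathbb R^N=\mathbb R^d\times\mathbb R\times\mathbb R^n$, put
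$$f_i=(e_i,0,0),\qquad a=(0,1,0),\qquad a_i=(-Qe_i,0,0),$$
$$f_\nu=\big(\ell^\nu Q\ell,\ Q_\nu,\ (y_j^\nu+z_j^\nu)_j\big),\qquad a_\nu=\big(\ell^\nu\ell,\ 0,\ (y_j^\nu-z_j^\nu)_j\big),\qquad|\nu|=2.$$
Then (5.7) holds. So do (5.8)–(5.10), because $a_\nu\cdot f_l=\ell^\nu\ell_l=-a_l\cdot f_\nu$ and
$$a_\lambda\cdot f_\nu+a_\nu\cdot f_\lambda=2\ell^{\lambda+\nu}\,\ell^TQ\ell+2\sum_j\big(y_j^{\lambda+\nu}-z_j^{\lambda+\nu}\big).$$

A linear relation among the components of $\Lambda_1$ gives a tangential $P$ and numbers $c_1,\dots,c_d$ with
$$\sum_\nu P^\nu f_\nu+\sum_i c_if_i=0,\qquad \sum_\nu P^\nu a_\nu+\sum_i c_ia_i\in\operatorname{span}(a,a_1,\dots,a_{d-1}).$$
The last $n$ coordinates give $P(y_j)=P(z_j)=0$. Coordinate $d+1$ of the first equation gives $\langle P,Q\rangle=0$. Coordinate $d$ gives $c_d+Q_{dd}P(\ell)=0$ and $P(\ell)-Q_{dd}c_d=0$, so $P(\ell)=0$. Hence $P=0$, and then all $c_i=0$. Since $a,a_1,\dots,a_{d-1}$ are independent, the relation is trivial. Thus $\Lambda_1$ is surjective, and Lemma 5.3 gives $R$ with $R[Q^\circ](0)\ne0$.

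Now let $Q$ be analytic with $\det Q(0)\ne0$. After a linear change of variables, $Q(0)$ is one of the matrices $Q^\circ$. For small $\tau>0$ we have $R[Q(\tau\,\cdot)](0)\ne0$, so Lemma 5.1 gives a solution $(f,a)$ for $Q(\tau\,\cdot)$. Then $(\tau^2f(\cdot/\tau),a(\cdot/\tau))$ is a solution for $Q$. This proves (iii), and (i) for $p=1$.

The other two cases use a common construction. Let $V$ be a space of symmetric matrices with basis $W^1,\dots,W^{s-m}$, and use this basis to identify $\mathbb R^N$ with $\mathbb R^d\times V$. For any polynomials $Q^k(x)$ with values in $V$,
$$f(x)=\big(x,\ \tfrac12x^TW^1x,\dots,\tfrac12x^TW^{s-m}x\big),\qquad a^k(x)=\big(-Q^k(x)x,\ Q^k(x)\big) \tag{5.14}$$
is an exact solution of (1.3). At $0$,
$$a^k=(0,Q^k),\qquad a^k_i=(-Q^ke_i,\ \partial_iQ^k),$$
and the $V$-component of $a^k_{ij}$ is $\partial_i\partial_jQ^k$.

We also use the following fact. For $1\le n<d$, symmetric matrices $Q^1,\dots,Q^p$ outside a proper algebraic set satisfy
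$$\operatorname{rank}\{Q^ke_l:\ k\le p,\ l\le n\}=\min(d,pn). \tag{5.15}$$
Indeed, this rank is attained by taking $Q^1=I$ and choosing suitably the last $d-n$ coordinates of the $Q^ke_l$ with $k\ge2$. Symmetry does not restrict these coordinates.

*Case 2: $p\ge2$ and $m\ge d$.* Since $p(d-1)\ge d$, (5.13) gives
$$p\le pm-d\le s-m\le s-d .$$
Choose the $Q^k(0)$ so that their upper left $(d-1)\times(d-1)$ blocks are independent and the $Q^k(0)e_i$ with $i<d$ span $\mathbb R^d$. Extend their span to a space $V$ of dimension $s-m$ on which passage to the upper left block is injective. The tangential forms that annihilate $V$ then have a basis $P_1,\dots,P_{m-d}$.

Consider (5.14) and a relation among the components of $\Lambda_1$ at $0$. The coefficient of $\psi^k$ is a combination of the $f_i$ and the $f_\nu$ with $\nu_d=0$. It vanishes only if the first order coefficients are zero and the second order coefficients form a combination of the $P_l$. Thus $\Lambda_1$ is surjective if the $pm$ vectors
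$$a^k,\qquad a^k_i\ \ (i<d),\qquad P_l(\partial)a^k\ \ (l\le m-d)$$
are independent at $0$.

Their $V$-components are $Q^k(0)$, $\partial_iQ^k(0)$ and $P_l(\partial)Q^k(0)$, and those of the last two kinds can be prescribed freely. Select $d$ pairs $(k,i)$ with $i<d$ for which the $Q^k(0)e_i$ form a basis, and set $\partial_iQ^k(0)=0$ for these pairs. The corresponding vectors span $\mathbb R^d\times\{0\}$. Since $pm-d\le\dim V$, the other $pm-d$ vectors can be given independent $V$-components. Lemmas 5.3 and 5.1 now prove (i).

*Case 3: $p\ge2$ and $m<d$.* Let $V$ be the annihilator of the forms
$$P_0=\xi_d^2+T_0,\qquad P_l=\xi_l\xi_d+T_l\quad(1\le l<m),$$
where the $T_l$ are tangential. We claim that the $T_l$ and the $Q^k(0)\in V$ can be chosen with two properties:

- (A) The $dm$ cubic forms $\xi_iP_l$ are independent.
- (B) The $Q^k(0)$ are independent and, if $m\ge2$, satisfy (5.15) with $n=m-1$.

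The choices are parametrized polynomially by an affine space. Its coordinates are the $T_l$ and the entries of the $Q^k(0)$ other than $(d,d)$ and $(l,d)$, $l<m$. Each property fails on an algebraic subset, so it suffices to realize them separately.

For (A), take $T_0=0$ and $T_l=\xi_l^2$. The terms of lowest degree in $\xi_d$ of the $\xi_iP_l$ are then distinct monomials.

For (B) with $m=1$, it is enough that $p\le s-1=\dim V$. If $m\ge2$, then $d\ge3$ and $p\le\lfloor D/2\rfloor-1\le s-d$. Choose $Q^k(0)$ that satisfy (5.15) and have independent upper left blocks. The equations $\langle P_l,Q^k(0)\rangle=0$ can then be solved for the $T_l$. This proves the claim.

Consider (5.14). The forms without a $\xi_d^2$ term that annihilate $V$ are spanned by $P_1,\dots,P_{m-1}$. As in Case 2, it follows that $\Lambda_2$ is surjective at $0$ if the $pm$ vectors $a^k$ and $a^k_l$ with $1\le l<m$ are independent. If $p(m-1)\le d$, they are independent by (B). Otherwise the $Q^k(0)e_l$ span $\mathbb R^d$, and we choose the $\partial_lQ^k(0)$ as in Case 2, using $pm-d\le\dim V$.

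For general $Q$, the condition $r=O(|x|^2)$ consists of (5.7) and (5.11). These equations have the form of Lemma 5.2 with the successive blocks
$$(f_i),\qquad(a^k),\qquad(f_{ij}),\qquad(a^k_l,\ f_{ijl}).$$
At the solution just constructed, the second and third blocks have full row rank, because the $f_i$ are independent and so are the $a^k$.

In the last block, the $\mathbb R^d$-components of the $a^k_l$ give arbitrary values to $a^k_l\cdot f_i$. Their $V$-components and the $f_{ijl}$ give to $a^k_l\cdot f_{ij}+a^k\cdot f_{ijl}$, independently for each $k$, any sum of an element of $\mathbb R^d\otimes V$ and a totally symmetric tensor. A functional that annihilates all such sums is a relation among the $\xi_iP_l$, and is zero by (A). So this block has full row rank too.

Lemma 5.2 with $F=\det\Lambda_2\Lambda_2^T$ gives a non-zero $R$ such that an approximate solution of type 2 exists whenever $R[Q](0)\ne0$. Lemma 5.1 completes the proof. $\square$

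We turn to the statistical results. Let $B_\rho$ be the ball of radius $\rho$ about $0$. Let $\mathcal F_{x,\Delta}$ be the span of $1$ and the coordinates of $z\mapsto f(x+\sqrt\Delta z)$, and put
$$\varepsilon_\Delta(x)=\sum_{k=1}^p\operatorname{dist}^2_{L^2(B_2)}\big(z^TQ^k(x)z,\ \mathcal F_{x,\Delta}\big).$$

**Lemma 5.4.** *Assume Condition 2.1. A base, which may depend on $\Delta$, is efficient if and only if*
$$\int E_x\big|H_x(Z_\Delta)-\Pi H_x(Z_\Delta)\big|^2\mu(x)\,dx\to0 . \tag{5.16}$$
*In that case $\int_K\varepsilon_\Delta(x)\,dx\to0$ for every compact $K\subset E$.*

*Proof.* By parts 1 and 2 of Condition 2.1, uniform integrability and dominated convergence,
$$\int E_x\big[H_x(Z_\Delta)H_x(Z_\Delta)^T\big]\mu(x)\,dx\to\mathcal I .$$
By part 3, replacing $S_\Delta$ by $H_x(Z_\Delta)$ changes $\mathcal I_\Delta(f)$ by $o(1)$. The first statement now follows from Pythagoras' theorem. For small $\Delta$, both $\mu(x)$ and the density of $Z_\Delta$ are bounded away from zero on $K\times B_2$. This gives the second statement. $\square$

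*Proof of Lemma 2.3.* (a) Fix $x$ at which the hypotheses hold. The function
$$h(y)=a^k(x)\cdot\big(f(y)-f(x)\big)-\tfrac12(y-x)^TQ^k(x)(y-x)$$
is $o(|y-x|^2)$ and is bounded by $C_x|y-x|^2(1+|y-x|)^C$. The moment bounds for $Z_\Delta$ give $h(X_\Delta)/\Delta\to0$ in $L^2(P_x)$. Since $\partial f(x)$ has rank $d$, each linear coordinate of $H_x(Z_\Delta)$ is approximated in the same way by $\Delta^{-1/2}a\cdot(f(X_\Delta)-f(x))$ for a suitable $a$.

The expectation in (5.16) thus tends to zero for almost every $x$. It is bounded by $E_x|H_x(Z_\Delta)|^2$, which has polynomial growth uniformly in $\Delta\le1$. Dominated convergence gives (5.16).

(b) Let $O_n(x)\subseteq\mathbb R^N$ be the span of the $f_\gamma(x)$ with $1\le|\gamma|\le n$, and let $O_0=\{0\}$. By lower semicontinuity of rank, there is a ball $B$, with closure in the given open set, on which $O_1,\dots,O_{N+1}$ have constant dimensions. For some $n\le N$ we have $O_n=O_{n+1}$ on $B$. Derivatives of sections of $O_n$ are then again sections of $O_n$, so $O_n(x)$ does not depend on $x$. Consequently, a function $c+a\cdot f$ whose Taylor series vanishes at a point of $B$ vanishes on all of $B$.

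For $x\in B$, the space of these functions on $B$ therefore has a basis $g_1,g_2,\dots$ whose lowest order Taylor terms at $x$ are independent homogeneous polynomials $\bar g_j$. If $n_j$ is the degree of $\bar g_j$, then
$$\Delta^{-n_j/2}g_j(x+\sqrt\Delta z)\to\bar g_j(z)$$
uniformly on $B_2$. So distances to $\mathcal F_{x,\Delta}$ converge to distances to the span of the $\bar g_j$.

By Lemma 5.4 and Fatou's lemma, $z^TQ^k(x)z$ lies in this span for almost every $x\in B$. By homogeneity it is a combination of the $\bar g_j$ of degree two, which means that (1.3) is solvable at $x$. The matrix $(f_\nu)_{1\le|\nu|\le2}$ has constant rank on $B$, so its Moore–Penrose inverse is smooth. It gives smooth $a^k$ that solve (1.3) almost everywhere on $B$, and hence everywhere on $B$. $\square$

*Proof of Theorems 3.2 and 3.3.* An analytic function on $E$ that is not identically zero vanishes only on a null set. Hence every ball in $E$ contains a point where $R_-[Q]\ne0$. Theorem 3.2 (ii) now follows from Lemma 2.3 (b) and Theorem 3.1 (ii).

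For the existence statements, Theorem 3.1 (i), or (iii), gives an analytic solution of (1.3) with $N=N(d,p)$ near almost every point. By Vitali's covering theorem, there are disjoint open balls $B^{(n)}\subset E$ that cover $E$ up to a null set, with a solution $f^{(n)}$ defined near the closure of each. After rescaling $f^{(n)}$ and its weights, we may assume that $|f^{(n)}|\le1$ on $B^{(n)}$. Let $f=f^{(n)}$ on $B^{(n)}$, and $f=0$ elsewhere. By Lemma 2.3 (a), $f$ is efficient.

To obtain a smooth base, take $\chi_n\in C^\infty(\mathbb R^d)$ positive on $B^{(n)}$ and zero elsewhere, and put
$$\tilde f=\sum_nc_n\chi_n\,(1,f^{(n)}).$$
Choose $c_n>0$ so that the $n$th term has $C^n$-norm at most $2^{-n}$. Then $\tilde f$ is smooth and bounded. For $x\in B^{(n)}$ and $a\in\mathbb R^N$, the function
$$y\mapsto\frac{\chi_n(y)}{\chi_n(x)}\,a\cdot\big(f^{(n)}(y)-f^{(n)}(x)\big)$$
agrees on $B^{(n)}$ with a linear combination of the coordinates of $\tilde f$. At $x$ it has the same gradient as $a\cdot f^{(n)}$, and the same Hessian when that gradient is zero. So Lemma 2.3 (a) applies to $\tilde f$. $\square$

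*Proof of Theorem 4.1.* (i) We use the second order case of the theorem of Hajłasz and Mirra (2013). For every measurable function $Q$ from an open set $E\subseteq\mathbb R^d$ to the symmetric matrices, there is a bounded $h\in C^1(\mathbb R^d)$ whose gradient is differentiable, with derivative $Q(x)$, at almost every $x\in E$.

Choose such a function $h^k$ for each $Q^k$, and put
$$f(y)=(y,h^1(y),\dots,h^p(y)).$$
Almost everywhere, $f$ has a second order Taylor expansion and $a^k=(-\nabla h^k,e_k)$ solves (1.3). Lemma 2.3 (a) applies.

(ii) By continuity, the hypothesis holds on a closed ball $K\subset E$. Apply Lemma 5.4 on a slightly larger ball. By Fubini's theorem, there are points $x_\Delta\in K$ with
$$\int_{B_1}\varepsilon_\Delta(x_\Delta+\sqrt\Delta\,w)\,dw\to0 .$$
Along a suitable sequence $\Delta\to0$, we have $x_\Delta\to x_0\in K$, and the integrand tends to zero for almost every $w\in B_1$.

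For such $w$, translate the variable by $w$ and restrict to $B_1$. This shows that the distance in $L^2(B_1)$ from
$$z\mapsto(z-w)^TQ^k(x_0)(z-w)$$
to $\mathcal F_{x_\Delta,\Delta}$ tends to zero. The same is then true of every element of the span of these polynomials and the constants.

This span contains the $p$ independent forms $z^TQ^k(x_0)z$ and all the linear functions $w^TQ^k(x_0)z$. As the $Q^k(x_0)$ have no common null vector, its dimension is $1+d+p$. The projections of a basis onto $\mathcal F_{x_\Delta,\Delta}$ converge to that basis, so they are eventually independent. Hence $N+1\ge1+d+p$. $\square$

## 6 Conclusions

For a generic analytic model with $p<s$, the least size of an efficient base is $\lceil pD/(p+1)\rceil$ among piecewise smooth bases and $d+p$ among continuously differentiable ones. Among globally smooth bases it is $N(d,p)$ or $N(d,p)+1$, and we have not decided which. Nor have we determined the number for bases of class $C^2$.

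The results concern exact efficiency, measured by the Godambe information at a given parameter value. The minimal bases are not explicit, and their weights may be unbounded. We have not shown that they satisfy the regularity conditions under which Sørensen (2024) derives the distribution of the estimator when $n\to\infty$ and $\Delta\to0$ together.
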